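# Short Cycles Set the Speed Limit to Synchronization in Optimally Coupled Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast inhibitory integrate-and-fire oscillators can synchronize on an asymmetric random network if the coupling strengths may be tuned but no connection may be added. For equal couplings and in-degree $k$, the asymptotic synchronization time is predicted to saturate at $2/\ln k$ periods. We prove that this limit can be broken. For fixed $k\ge2$, large network size $N$ and infinite total coupling strength, the best couplings give a second eigenvalue of order $N^{-1/g}$, with probability arbitrarily close to one. The optimal synchronization time is thus asymptotic to $g/\ln N$. The integer $g$ is bounded in probability and is determined by the numbers of short cycles. For most networks $g=1$, and the sparse network can then reproduce exactly the nonzero spectrum of a globally coupled network of order $N$ units. The couplings we construct are finely tuned.

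---

How quickly a network of oscillators returns to synchrony depends on which units are connected and on how strong each connection is. In many networks, neural ones among them, the strengths are much easier to change than the connections. This raises the question: which limits on the speed of synchronization are imposed by the topology alone?

Timme, Wolf and Geisel [1] studied pulse-coupled oscillators that each receive $k$ equal inputs from randomly chosen units. From random matrix theory they predicted that the second eigenvalue of the stability matrix stays above about $k^{-1/2}$, however strong the coupling. For random regular digraphs with equal weights, this value follows from theorems of Coste [2] and of Bordenave and Zhu [3]. Faster convergence is possible if one may design the graph [4] or appoint a leader that receives no input [5]. Neither option is available here, since the network is given and the synchronous state requires equal total input to all units. Weights on a given graph have been optimized for reversible Markov chains [6] and for the Kemeny constant [7], and Kirkland has bounded the second eigenvalue from below in terms of the girth [8]. To our knowledge, the optimal second eigenvalue on a sparse random digraph was not known, not even whether it tends to zero.

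In this Letter, we determine it up to constant factors. It vanishes as a power of $N$, with an exponent fixed by the shortest cycles of the network. The construction builds on the polynomial matrices that Kim, Ormes and Roush [9] used for the nonnegative inverse eigenvalue problem of Boyle and Handelman [10]. In that problem the graph may be chosen freely. Here it is prescribed, has bounded degree, and locally contains at most one cycle.

We consider the model of Ref. [1], with potential $U(\phi)=I(1-e^{-T_{\rm IF}\phi})$ and delay $\tau$. The sets $\mathrm{Pre}(i)$ of presynaptic oscillators are independent uniform $k$-subsets of $\{1,\dots,N\}\setminus\{i\}$. We draw an arrow $i\to j$ if $j\in\mathrm{Pre}(i)$. The couplings are $\varepsilon_{ij}=\varepsilon P_{ij}$ with $\varepsilon<0$, where the *pattern* $P$ is any row-stochastic matrix supported on the arrows. Since $U'=T_{\rm IF}(I-U)$, the stability matrix of Ref. [1] is independent of the order of the incoming pulses and equals

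$$A=A_0\mathbb 1+(1-A_0)P,\qquad A_0=\frac{Ie^{-\tau T_{\rm IF}}}{Ie^{-\tau T_{\rm IF}}-\varepsilon}. \tag{1}$$

Let $\mu(P)$ be the largest modulus of an eigenvalue of $P$, after one copy of the eigenvalue 1 is removed. As $|\varepsilon|\to\infty$, the synchronization time in periods tends to $-1/\ln\mu(P)$. We seek $\mu_*=\min_P\mu(P)$. Patterns may have zero entries, but by continuity the infimum over patterns that use every connection is the same.

The *core* is the set of vertices that can be reached from all vertices. With high probability, meaning probability tending to one as $N\to\infty$, it is nonempty [11]. It is then the unique strong component with no outgoing arrow. Let $Z_m$ be the number of directed cycles of length $m$ in the core, and let $m_*$ be the largest $m\le\ln N$ with $Z_m=0$. Since $Z_1=0$, we have $m_*\ge1$. Given weights $d_C\ge0$ on the cycles $C$ of the core, put

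$$t_n=\sum_{C:\ |C|\text{ divides }n}|C|\,d_C^{\,n/|C|}. \tag{2}$$

We define $g$ as the least positive integer for which some weights satisfy $t_n=1$ for all $g<n\le\ln N$.

**Theorem.** *Fix $k\ge2$ and $\eta,\kappa\in(0,1)$. There are constants $c_1,c_2,c_3>0$ such that, for all large $N$, the following statements hold with probability at least $1-\eta$.*

*(a) We have $c_1N^{-1/g}\le\mu_*\le c_2N^{-1/g}$. Here $g\le m_*$, with equality if $m_*$ is 1 or a prime.*

*(b) If $m_*=1$, then for every integer $2\le M\le c_1N$ there is a pattern whose nonzero eigenvalues are $1$, once, and $-1/M$, with multiplicity $M$.*

*(c) Some pattern satisfies $\|P^n-\Pi\|_\infty\le\kappa^{\,n-c_3\ln^4N}$ for all $n$, where $\Pi=\lim_nP^n$ has rank one.*

*Moreover, if $q<1$ solves $q=e^{-k(1-q)}$, then for every $j\ge1$*

$$\lim_{N\to\infty}\Pr(m_*\le j)=\prod_{m>j}\left(1-e^{-k^m(1-q^m)/m}\right). \tag{3}$$

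By (a), the shortest synchronization time at infinite coupling is $g/(\ln N+O(1))$. The spectrum in (b) is that of $M+1$ globally coupled oscillators. By (3), this case has limiting probability about $0.78$ for $k=2$ and $0.99$ for $k=3$. Part (c) shows that any fixed speed can be reached after a short transient.

The exponent depends on the numbers of cycles, and not only on which lengths occur. Suppose that only the lengths 1 and 4 are missing. Then $g=2$ if $Z_2\ge2$, but $g=3$ if $Z_2=Z_3=1$ [12].

To understand these results, we first state what can be wired into a random network. Put $L=\lceil5\ln N\rceil$ and $\Lambda=4L^2$.

**Lemma 1.** *There is $c=c(k)>0$ such that, for every $\eta>0$ and every sufficiently large fixed $n_1$, the following holds with probability at least $1-\eta$ for large $N$. The core contains vertex-disjoint cycles $C_i$, comprising all its cycles of length at most $n_1$ and three of each length in $(n_1,L]$. Two of the cycles of length $L$ are labeled $o$ and $o'$. Let*

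$$B_{ij}(z)=\delta_{ij}\,d_iz^{|C_i|}+\sum_nb_{ijn}z^n \tag{4}$$

*with arbitrary $d_i,b_{ijn}\ge0$. Here $L\le n\le2\Lambda$, except that $L\le n\le cN$ is allowed in the entries $(o,o)$ and $(o',o)$. Then there is a nonnegative matrix $X$ with*

$$\det(\mathbb 1-zX)=\det(\mathbb 1-B(z)),$$

*supported on the $C_i$ and on one path of length $n$ in the core for each $b_{ijn}>0$.*

Thus long connections can be arranged at will, while short feedback is available only as disjoint cycles. We prove Lemma 1 and Eq. (3) at the end.

Suppose that this determinant equals $(1-z)Q(z)$, where $Q$ has no zero in $|z|\le1$. Then $X$ has spectral radius 1. Hence an irreducible diagonal block of $X$, on a set $\mathcal S$, has a positive eigenvector $v$ with eigenvalue 1. Put $P_{ij}=X_{ij}v_j/v_i$ for $i,j\in\mathcal S$. Let every other vertex place all its weight on the first arrow of a shortest path to $\mathcal S$, which exists because $\mathcal S$ lies in the core. This defines a pattern for which

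$$\det(\mathbb 1-zP)\ \text{ divides }\ (1-z)Q(z). \tag{5}$$

We therefore look for a matrix (4) that makes the zeros of $Q$ large.

For power series, write $f\succeq\tilde f$ if $f_n\ge\tilde f_n$ for all coefficients. Let $f\succeq0$ satisfy $f=O(z^m)$ with $m\ge1$, and put $a=f_mz^m$. We use two operations:

$$\frac{1-f}{1-a}=1-f',\qquad f'=\frac{f-a}{1-a}\succeq0, \tag{6}$$

$$(1-f)e^a=1-f'',\qquad f''=[1-(1-a)e^a]+(f-a)e^a\succeq f-a. \tag{7}$$

Both $f'$ and $f''$ are $O(z^{m+1})$. Operation (6), which is Lazard elimination, splits off a cycle of length $m$. Operation (7) deletes the term of degree $m$ from $\ln(1-f)$ and lowers no later coefficient of $f$.

Starting from $f=z$, apply (7) $m_*$ times and then (6) indefinitely. This gives

$$\exp\Big(-\sum_{n>m_*}z^n/n\Big)=\prod_{m>m_*}(1-d_mz^m),\qquad d_m\ge0.$$

Taking logarithms shows that these weights satisfy $t_n=1$ for $n>m_*$, so $g\le m_*$. If $m_*$ is 1 or a prime, then $t_{m_*}=0$ for all weights, so $g=m_*$.

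We next show that short cycles contribute little to $t_n$ for large $n$.

**Lemma 2.** *Fix $\bar g$. Let weights on cycles of lengths $2,\dots,n_0$ satisfy $t_n=1$ for $\bar g<n\le n_0$. Let $s_n$ be their contribution to $t_n$, and put $y=1-1/n_0$. Then, uniformly in the weights, as $n_0\to\infty$,*

$$\sup_{n>n_0}s_ny^{-n}\to0,\qquad\sum_{n>n_0}\frac{s_ny^{-n}}{n}\to0. \tag{8}$$

*Proof.* Let $m'$ be the least multiple of $m$ above $\bar g$. Since $t_{m'}=1$, the cycles of length $m$ contribute at most $m^{1-n/m'}$ to $t_n$ for $n\ge m'$. Put $R=\sqrt{n_0}$, assume $R\ge\max(2\bar g,4)$, and note that $y^{-n_0}\le4$.

For $m\le R$ we have $m'\le R$. Together these lengths contribute at most $n_02^{-n/R}4^{n/n_0}\le n_02^{-n/(2R)}$ to $s_ny^{-n}$. The sum of this bound over $n>n_0$ tends to zero.

A length $m>R$ contributes only for $n=jm$ with $j\ge2$, and then at most $m(4/m)^j$. For fixed $n$ these terms add up to at most $\sum_{j\ge2}4(4/R)^{j-1}$. Their contribution to the series in (8) is at most $\sum_{m>R}\sum_{j\ge2}(4/m)^j$. Both bounds are $O(1/R)$. ∎

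In particular, $s_{n_0+1}<1$ for all large $n_0$, so the next equation can be solved by the weight $(1-s_{n_0+1})/(n_0+1)$ on one cycle of length $n_0+1$. By induction, if $n_1$ is large and $\gamma\le\bar g$, any solution of $t_n=1$ for $\gamma<n\le n_1$ *extends* to all $n>\gamma$, using one cycle of each length above $n_1$.

We now fix the constants. By Lemma 1 we may choose $\bar g$ such that $m_*\le\bar g$ with probability close to one. We then choose $n_1>\bar g$ large enough for this extension and for Lemma 1. The expected number of cycles of length at most $n_1$ is bounded. After discarding an event of small probability, the tuple $(g,Z_2,\dots,Z_{n_1})$ therefore ranges over a finite set independent of $N$. Constants depending on this tuple can be chosen uniformly.

The lower bound in (a) follows from traces. For a pattern $P$, let $d_C\in[0,1]$ be the product of its entries along $C$. The short cycles of the core are disjoint, so a closed walk of length $n\le n_1$ in the core winds around a single cycle. Hence $t_n$ is the trace of the $n$th power of the restriction of $P$ to the core. This restriction is stochastic and its eigenvalues are among those of $P$, so

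$$|t_n-1|\le N\mu(P)^n\le N\mu(P)^g\qquad(g\le n\le n_1). \tag{9}$$

The equations $t_n=1$ for $g\le n\le n_1$ have no solution. For $g=1$ this holds because $t_1=0$. For $g\ge2$ a solution would extend, contradicting the minimality of $g$. By compactness, the largest left-hand side in (9) exceeds a positive constant. Thus $\mu_*\ge c_1N^{-1/g}$.

To construct fast patterns, we build $B$ row by row, with $B_{j,j+1}=z^{\ell_j}$ and zeros above the superdiagonal. Unused cycles receive zero rows and columns. The leading principal minors $\Delta_j$ of $\mathbb 1-B$ obey $\Delta_0=1$ and

$$\Delta_j=(1-B_{jj})\Delta_{j-1}-\sum_{i<j}z^{\ell_i+\dots+\ell_{j-1}}B_{ji}\Delta_{i-1}. \tag{10}$$

A *cycle row* has only the entry $d_jz^{|C_j|}$ on or below the diagonal, and multiplies the minor by $1-d_jz^{|C_j|}$. A *hub row* has $d_j=0$ and uses the long connections. The next lemma describes what a hub row can achieve. We write $[f]_{<K}$ and $[f]_{\ge K}$ for the parts of a series in degrees below $K$ and from $K$ on.

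**Lemma 3.** *Suppose that at most $3L$ rows have been built, with all $\ell_j=L$ so far. Suppose that their minors include $D_j=\prod_{i\le j}(1-b_i)$ for $0\le j\le s$, with $D_s$ the last minor. Here the $b_i\succeq0$ are polynomials of degree less than $L$ without constant term.*

*Let $\Delta$ be a polynomial with $\Delta(0)=1$, let $K\ge\Lambda+L$ exceed its degree, and put $f^{(j)}=1-\Delta/D_j$. Assume that $f^{(s)}\succeq0$ and $f^{(s)}=O(z^L)$, and that every $f^{(j)}$ with $j\ge1$ has nonnegative coefficients in the degrees $[K-L,K)$.*

*Then a hub row, entered through the superdiagonal entry $z^{K-\Lambda}$, makes $\Delta$ the next minor. Its entries have nonnegative coefficients, with exponents in $[L,K)$ on the diagonal and in $[L,2\Lambda]$ to its left.*

*Proof.* Put $H_j=[f^{(j)}]_{\ge K}$ and $\beta_j=\big[b_j[f^{(j)}]_{<K}\big]_{\ge K}$. Then $H_0=0$, and $\beta_j\succeq0$ has exponents in $[K,K+L)$. Taking degrees at least $K$ in $(1-b_j)f^{(j)}=f^{(j-1)}-b_j$ gives $(1-b_j)H_j=H_{j-1}+\beta_j$. Multiplying by $D_{j-1}$ and summing over $j$, we obtain

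$$\Delta=\big(1-[f^{(s)}]_{<K}\big)D_s-\sum_{j=1}^s\beta_jD_{j-1}.$$

This has the form (10), once each $\beta_j$ is divided by the appropriate product of superdiagonal entries. The resulting exponents lie in $[\Lambda-3L^2,\Lambda+L]\subset[L,2\Lambda]$. ∎

We also need an explicit positive polynomial. Let $T_{m,J}=\sum_{n\le m}\alpha_nz^n$ be the Taylor polynomial of $(1-z)^{-1/J}$, where $J$ is a positive integer. The $\alpha_n$ are positive and satisfy $(n+1)\alpha_{n+1}=(n+1/J)\alpha_n$. Hence

$$-\frac{d}{dz}\big[(1-z)T_{m,J}^{\,J}\big]=(mJ+1)\,\alpha_m\,z^m\,T_{m,J}^{\,J-1}\succeq0. \tag{11}$$

So $1-(1-z)T_{m,J}^{\,J}$ is nonnegative and $O(z^{m+1})$. As $J\to\infty$, $T_{m,J}^{\,J}$ tends locally uniformly to $\exp\sum_{n\le m}z^n/n$. Equation (11) is a polynomial version of the classical positivity of Weierstrass factors [13].

This already proves (b). Take $\Delta=(1-z)(1+z/M)^M$, the case $m=1$ of (11). Apply (6) to $f=1-\Delta$ for the lengths $2,\dots,L-1$, and represent each factor by a cycle row. Add $o'$ as a cycle row of weight zero. Finally add $o$ as a hub row, using Lemma 3 with $K=\deg\Delta+\Lambda+L$. For $M\le cN/2$ this matrix is of the form (4). By (5), the nonzero eigenvalues of the resulting pattern are 1 and at most $M$ copies of $-1/M$. Since its trace is zero, all $M$ copies occur.

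In general, the weights of the short cycles are dictated by the equations $t_n=1$, and (6) alone need not reach them. Take a solution for $g<n\le n_1$, extend it to all $n>g$, and put

$$p(z)=\sum_{n\le g}(1-t_n)\frac{z^n}{n},\qquad D(z)=\prod_{|C|\le n_0}\big(1-d_Cz^{|C|}\big).$$

**Lemma 4.** *For some $n_0\ge n_1$ there is a polynomial $h\succeq0$ with $h=O(z^{n_0+1})$ and the following property. For every large $M$ there is a polynomial $Q$ of degree at most $n_0M$, without zeros in $|z|\le c_4M^{1/g}$, such that*

$$f=1-\frac{(1-z)Q}{(1-h)D} \tag{12}$$

*satisfies $f\succeq0$ and $f=O(z^{n_0+1})$. If $D$ is replaced by any subproduct, including the empty one, then (12) has positive coefficients beyond some degree. This degree and the constant $c_4>0$ are independent of $M$.*

*Proof.* With $s_n$ and $y$ as in Lemma 2, let $\Phi=\exp\sum_{n>n_0}s_nz^n/n$. From $n\Phi_n=\sum_{j>n_0}s_j\Phi_{n-j}$ and (8) we get, for large $n_0$,

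$$\Phi_ny^{-n}\le\frac{\Phi(1/y)}{n}\sup_{j>n_0}s_jy^{-j}\le\frac1{2n_0}\qquad(n>n_0).$$

Fix such an $n_0$. Define $F$ by $1-F=(1-z)/(1-yz)$, so that $F_n=y^{n-1}/n_0$ for $n\ge1$. Then $F/2\succeq\Phi-1\succeq0$, and therefore

$$1-(1-F)\Phi=F\Phi-(\Phi-1)\succeq F/2.$$

Apply (7) to $(1-F)\Phi$ in the degrees $1,\dots,n_0$. The result is

$$1-f^\infty=\exp\Big(-\sum_{n>n_0}(1-y^n-s_n)\frac{z^n}n\Big)=\frac{(1-z)e^{p}}{D\,(1-yz)\exp\sum_{n\le n_0}(yz)^n/n},$$

where $f^\infty_n\ge y^n/(2n_0)$ for $n>n_0$. The convergence of the series in (8) implies $d_Cy^{-|C|}<1$ for each factor of $D$. Hence $D$ has no zero in some disk $|z|\le\rho$ with $\rho>1/y$.

Now put $1-h=(1-yz)\,T_{n_0,J}(yz)^J$. By (11), $h$ is nonnegative and $O(z^{n_0+1})$. Let $Q=S^M$, where $S$ is the Taylor polynomial of degree $n_0$ of $e^{p/M}$. Since $Q=e^p+O(z^{n_0+1})$, we have $f=O(z^{n_0+1})$.

As $J,M\to\infty$, the function $(1-yz)(f-f^\infty)$ tends to zero uniformly on $|z|\le\rho$. For any series $u$, the $n$th coefficient of $u/(1-yz)$ is $y^n\sum_{j\le n}u_jy^{-j}$. Cauchy's estimate thus gives $\sup_ny^{-n}|f_n-f_n^\infty|\to0$. So $f\succeq0$ for a suitable fixed $J$ and all large $M$.

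With a subproduct $D'$ in place of $D$, the series (12) is $1+u/(1-yz)$, where $u=(z-1)Q/(D'\,T_{n_0,J}(yz)^J)$. This function is bounded on $|z|\le\rho$ uniformly in $M$, and $u(1/y)$ has a positive limit as $M\to\infty$. The coefficients $y^n[u(1/y)+O((y\rho)^{-n})]$ are therefore positive beyond a degree independent of $M$.

Finally, let $\bar p$ be $p$ with its coefficients replaced by their absolute values. Then $|S(z)-1|\le e^{\bar p(|z|)/M}-1$. Since $\deg p\le g$, this is less than 1 for $|z|\le c_4M^{1/g}$. ∎

We assemble $B$ in two stages.

In the first stage, apply (6) to $h$ for the lengths $n_0+1,\dots,L-1$, with one cycle row for each. Add a hub row with $K=\Lambda+L$, using the third cycle of length $L$. By Lemma 3 the last minor is now $1-h$.

In the second stage, add cycle rows for the factors of $D$. Then add those obtained by applying (6) to the series (12) for the lengths $n_0+1,\dots,L-1$. Add $o'$ with weight zero. Now use Lemma 3 with $b_1=h$, with the remaining $b_i$ given by the cycle rows of this stage, and with $\Delta=(1-z)Q$ and $K=\deg\Delta+\Lambda+L$. Its hypotheses hold for large $N$ by Lemma 4 and (6). The final hub is $o$.

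Each length above $n_1$ is used at most three times, and only the entries $(o',o)$ and $(o,o)$ can have exponents above $2\Lambda$. For $M=\lfloor cN/(2n_0)\rfloor$ the matrix is therefore of the form (4). By (5) we obtain $\mu_*\le c_2N^{-1/g}$, which completes the proof of (a).

For (c), take instead a large constant $M$ with $c_4M^{1/g}>1/\kappa$. Then $B$ has $O(L^2)$ monomials, each of degree $O(L^2)$, so $|\mathcal S|=O(L^4)$. With high probability every finite distance in the network is $O(\ln N)$ [14]. Hence the Jordan blocks of $P$ at zero have size at most some $\nu=O(L^4)$. The matrices $P^{\nu+n}-\Pi$ have norm at most 2. By (5) they obey a linear recurrence in $n$ that is independent of $N$ and whose characteristic roots are smaller than $\kappa$ in modulus. They are thus $O(\kappa^n)$ uniformly in $N$, which gives (c).

It remains to prove Lemma 1 and Eq. (3). We give each vertex $k$ *slots* with independent uniform targets. Our network is this one conditioned to have no loops or double arrows, an event whose probability stays bounded away from zero. It thus suffices to prove Lemma 1 in the slot model, ignoring loops. There, the length of the longest cycle outside the core is bounded in probability [11]. Call a cycle *remote* if it can be reached from fewer than $L$ vertices. A remote cycle is not in the core.

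Fix $Z$, and condition on the presence of a given family $\mathcal C$ of disjoint cycles with lengths in $[2,L]$, at most $Z$ of each length. We explore the remaining slots, calling a vertex *touched* once it has been encountered. Initially the touched vertices are those of $\mathcal C$.

- A *backward step* from a set $Y$ asks every untouched vertex whether it has an arrow into $Y$. Those that do form the next generation, and each keeps one such arrow. The vertices of $Y$ are then called *queried*.
- A *forward step* from $Y$ reveals two slots of each vertex of $Y$. The untouched targets form the next generation.

The unrevealed slots of untouched vertices, cycle vertices and forward generations remain independent. Each is uniform on the complement of some set of queried vertices. Suppose that at most $\theta N$ vertices are touched throughout, where $\theta\le10^{-4}/k$, and let $|Y|=x$. Three estimates follow.

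(i) A backward step gives a binomial number of vertices with mean in $[0.99kx,1.01kx]$. By Chernoff's bound this number lies in $[3x/2,2kx]$, except with probability $2e^{-x/20}$.

(ii) A forward step gives at least $3x/2$ vertices, except with probability $4^x\theta^{x/2}\le25^{-x}$.

(iii) A forward step reveals an arrow into a given set $W$ of unqueried vertices, except with probability $e^{-x|W|/N}$.

First we grow a tree backward from each cycle until a generation has at least $N^{2/3}$ vertices. Fix large $m_1$ and $t$, and begin with $t$ generations from the cycles of length at most $m_1$. These converge jointly to independent Poisson($k$) branching processes. A process with $m$ ancestors eventually dies out with probability $q^m$. With high probability no touched vertex outside one of these trees points into it, so an extinct tree belongs to a remote cycle.

For large $t$, the surviving trees have at least $m_1$ vertices in generation $t$, with probability close to one. The longer cycles start with more than $m_1$ vertices. By (i), all these trees then keep growing, except with probability at most $\sum_{x\ge m_1}2Zxe^{-x/20}$. Let $N$, $t$ and $m_1$ tend to infinity, in this order. We find that with high probability either some cycle is remote, or all trees reach the required size within $2\ln N$ generations. The second alternative has probability

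$$\prod_{C\in\mathcal C}\big(1-q^{|C|}\big)+o(1). \tag{13}$$

In that case each cycle $C_i$ has a vertex $v_i$ whose subtree contains a set $W_i$ of at least $N^{2/3}/L$ vertices of the last generation. These are unqueried and have a common depth $e_i\le2\ln N$.

Next we reveal a slot of $v_i$ not used by its cycle. From its target we grow a tree forward to depth $2\Lambda$, retaining at most $\lceil N^{2/3}\rceil$ vertices per generation. Only $N^{3/4}$ vertices are touched so far, so (ii) applies with $\theta=N^{-1/4}$. With high probability all generations of depth at least $2\ln N$ are full. By (iii), each of those below depth $2\Lambda$ sends an arrow into every $W_j$. An arrow from depth $d$ completes a path of length $d+1+e_j$ from $v_i$ to $v_j$. We thus obtain every length in $[L,2\Lambda]$. In addition, each forward tree has a reserve of order $N^{2/3}$ discarded vertices at depth $\Lambda$, with unrevealed slots.

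For the two long entries, put $\delta=10^{-5}/k^2$. Continue backward from $W_o$ until a generation $W$ has at least $\delta N$ vertices. By (i), with high probability this touches at most $6k\delta N$ vertices and ends at depth at most $3\ln N$.

We then extend the forward trees of $o$ and $o'$ by depth-first search, as in the classical construction of long paths [15]. A *trial* at a vertex of depth $d$ makes $w$ forward steps, sets two vertices of the last generation aside, and makes $w$ more steps from the others. It succeeds if every step grows as in (ii) and each of the last $w$ steps reveals an arrow into $W$. Given the past, it fails with probability at most

$$2\sum_{x\ge1}25^{-x}+w\,e^{-\delta((3/2)^w-2)}\le\frac16,$$

for a large constant $w$. A successful trial provides arrows into $W$ from all depths $d+w,\dots,d+2w-1$.

Start with the reserve as a stack. Repeatedly remove a deepest vertex and run a trial there, adding the two vertices set aside if it succeeds. Make $c'N$ trials for each of the two trees, where $c'=c'(k)$ is so small that fewer than $10^{-4}N/k$ vertices are ever touched. The stack size dominates a random walk with drift $2/3$. With high probability the stack never empties and ends with at least $c'N/2$ vertices. It holds at most two vertices at each depth beyond $\Lambda$, so one of them has depth at least $c'N/5$. The trials that produced this vertex supply paths to $v_o$ of every length in $[2\Lambda,cN]$, where $c=c'/5$.

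Each path we have found consists of a piece of a forward tree, one cross arrow, and a piece of a backward tree. Give its cross arrow the weight $b_{ijn}$ and its tree arrows the weight 1. Give $C_i$ weights with product $d_i$, and all other arrows the weight zero. The trees and cycles meet only at the $v_i$, and deleting the $v_i$ leaves an acyclic weighted graph. The first-passage paths between the $v_i$ have generating matrix $B(z)$. Taking a Schur complement gives $\det(\mathbb 1-zX)=\det(\mathbb 1-B(z))$. We have shown:

$(\ast)$ *Given the presence of $\mathcal C$, with high probability either one of its cycles is remote or the wiring succeeds. On success, all the cycles and paths lie in one strong component, which contains a cycle of length $L$.*

The last construction is omitted if $\mathcal C$ has no cycles labeled $o$ and $o'$.

We now supply the cycles. Let $Y_m$ count all cycles of length $m$, where $2\le m\le L$, distinguishing slots. Then $\mathbb EY_m=(1+o(1))k^m/m$. Two cycles without a common arrow are independent or incompatible. Given one cycle, the expected number of others that share $j\ge1$ maximal paths with it is at most $k^m(m^3/N)^j$. Indeed, there are at most $m^{3j}$ choices for the starting points, lengths and gaps of the shared paths, and there are $j$ fewer free vertices than new arrows. Hence

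$$\frac{\operatorname{Var}Y_m}{(\mathbb EY_m)^2}\le2mk^{-m}+O(m^4/N). \tag{14}$$

*Plant* a uniformly chosen cycle of length $m$ by overwriting its slots. The new law has density $Y_m/\mathbb EY_m$, so its total variation distance from the old one is at most half the square root of (14). Further planting cannot increase such a distance. Planting three cycles of each length in $(n_1,L]$ therefore changes the law by at most

$$\frac32\sum_{m>n_1}\sqrt{2m}\,k^{-m/2}+o(1),$$

which is small for large $n_1$. So we may work in the planted network.

With high probability the planted cycles are disjoint. By (13) and $(\ast)$, none is remote, except with probability $3\sum_{m>n_1}q^m+o(1)$. By first moments, the cycles of length at most $n_1$ are bounded in number in probability, and with high probability they are disjoint from each other and from the planted ones.

The expected number of families of such short cycles, of any fixed size, is bounded. Apply $(\ast)$ to each family together with the planted cycles, and take a union bound. Apart from an event of arbitrarily small probability, the wiring succeeds for the planted cycles together with all non-remote short cycles. These include all short cycles of the core. The wiring lies in a strong component with a cycle of length $L$, which is the core [11]. This proves Lemma 1.

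The same union bound, applied to single cycles in the unplanted network, shows that with high probability a cycle of bounded length is in the core exactly when it is not remote. By (13) and $(\ast)$, the joint factorial moments of the numbers of non-remote cycles converge to those of independent Poisson variables with means $k^m(1-q^m)/m$. Prescribing finitely many loops and double arrows as well only touches finitely many more vertices. The limit is therefore independent of their numbers and survives conditioning on their absence. Since Lemma 1 controls the large lengths, Eq. (3) follows.

In conclusion, we have determined, up to constant factors in the second eigenvalue, how fast a sparse random network of strongly coupled integrate-and-fire oscillators can be made to synchronize. The bound $2/\ln k$ belongs to equal couplings. The bound imposed by the topology is $g/\ln N$, and it can change by an integer factor with the presence of a single short cycle. At finite coupling, (1) and (a) give an optimal second eigenvalue $A_0+O(N^{-1/g})$ in modulus, because the nontrivial eigenvalues of $A$ always have mean $A_0-(1-A_0)/(N-1)$. The optimal synchronization time then tends to $-1/\ln A_0$, the value for global coupling.

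Our results concern the asymptotic decay of small perturbations, and our patterns are very inhomogeneous and finely tuned. We have not quantified their tolerance to errors. It remains open whether the limit $2/\ln k$ can also be broken by couplings that all stay within a fixed factor of $\varepsilon/k$.

---

[1] M. Timme, F. Wolf, and T. Geisel, *Topological speed limits to network synchronization*, arXiv:cond-mat/0306512.

[2] S. Coste, *The spectral gap of sparse random digraphs*, Ann. Inst. H. Poincaré Probab. Statist. **57**, 644 (2021).

[3] C. Bordenave and Y. Zhu, *A second eigenvalue lower bound for the directed configuration model*, arXiv:2611.07104. See also Y. He and J. Huang, arXiv:2609.05297.

[4] J.-C. Delvenne, R. Carli, and S. Zampieri, *Optimal strategies in the average consensus problem*, arXiv:0708.3220.

[5] T. Nishikawa and A. E. Motter, *Synchronization is optimal in non-diagonalizable networks*, arXiv:cond-mat/0605619.

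[6] S. Boyd, P. Diaconis, and L. Xiao, SIAM Rev. **46**, 667 (2004).

[7] S. Kirkland, Linear Algebra Appl. **433**, 1988 (2010).

[8] S. Kirkland, *Girth and subdominant eigenvalues for stochastic matrices*, Electron. J. Linear Algebra **12**, 25 (2005).

[9] K. H. Kim, N. S. Ormes, and F. W. Roush, J. Amer. Math. Soc. **13**, 773 (2000). The idea of dividing the target polynomial by factors for disjoint cycles, and realizing a positive remainder, comes from this paper.

[10] M. Boyle and D. Handelman, Ann. of Math. **133**, 249 (1991).

[11] X. S. Cai and L. Devroye, *The graph structure of a deterministic automaton chosen at random*, arXiv:1504.06238, Lemma 2 and Theorem 2(a). The first statement is due to A. A. Grusho (1973).

[12] In both cases $t_2=1$ forces $t_4\le1/2$, so $g\ge2$. If $Z_2\ge2$, give two 2-cycles the weight $1/2$ and one 3-cycle the weight $1/3$. The equations for $n\ge5$ can then be solved successively, since shorter cycles contribute at most $1/2+\sum_{j\ge2}3^{1-j}=1$. If $Z_2=Z_3=1$, then $t_3=t_4=1$ forces $t_6\ge2^{-1/2}+1/3>1$. The weights $2^{-1/2}$ and $0$ on the 2-cycle and the 3-cycle do allow all equations with $n\ge4$ to be solved, since $2^{-1/2}+\sum_{j\ge2}5^{1-j}<1$.

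[13] W. Rudin, *Real and Complex Analysis*, 3rd ed. (McGraw-Hill, 1987), Lemma 15.8. For the case $m=1$ of (11), compare S. Friedland, Israel J. Math. **29**, 43 (1978).

[14] L. Addario-Berry, B. Balle, and G. Perarnau, *Diameter and stationary distribution of random $r$-out digraphs*, arXiv:1504.06840, Theorem 1.1.

[15] M. Ajtai, J. Komlós, and E. Szemerédi, Combinatorica **1**, 1 (1981); M. Krivelevich and B. Sudakov, Random Struct. Algorithms **43**, 131 (2013).
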